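# Instability of the Nonlinear Oja Subspace Rule

Claude

*Autonomous unpublished manuscript*

This paper determines the nonlinearities for which a small gain keeps the nonlinear version of Oja's subspace rule bounded on all bounded inputs. With three or more neurons only linear functions qualify, and with two neurons only powers of exponent at least one. The usual choice, tanh, is unstable, contrary to a published stability result. For any nondegenerate Gaussian input and any sufficiently small constant normalized gain, its weights diverge with probability one, although only after an exponentially long time.

## 1 Introduction

A robust variant of Oja's subspace rule (Oja 1989) is obtained by passing each output through a nonlinearity $g$ (Karhunen and Joutsensalo 1994, 1995):

$$W_{k+1}=W_k+\mu_k[I-W_kW_k^T]\,x_k\,g(x_k^TW_k). \tag{1.1}$$

Here $x_k\in\mathbb R^L$ is the input, $\mu_k\ge0$ is the gain, and each of the $M$ columns of $W_k$ belongs to one neuron. We assume throughout that $L>M$, and that $g$ is continuous, odd, and positive on $(0,\infty)$. It acts componentwise. Unless marked otherwise, norms are Euclidean for vectors and spectral for matrices.

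For $g(t)=t$, Karhunen (1994) showed that the weights stay bounded if $\|W_1\|^2\le2$ and $\mu_k\le2/\|x_k\|^2$. His Corollary 1 asserts the same for every odd nonlinearity with $|g(t)|\le|t|$, such as tanh. Its proof absorbs $g$ into a separate gain for each neuron. However, the linear theorem requires one common gain, since the neurons are coupled through $W_kW_k^T$. This leaves a natural question: *for which nonlinearities does any safe gain exist?*

Later theory includes the global analysis of the linear averaged equation (Yan *et al.* 1994) and convergence rates for explicitly orthonormalized algorithms (Allen-Zhu and Li 2017). Neither covers 1.1, and we know of no correction of the corollary. The closest work concerns adaptive filters. Sethares *et al.* (1988) and Sethares (1992) showed that suitable inputs destabilize the LMS algorithm when a nonlinearity is applied to its regressor, and Rupp (2015) surveys related worst-case divergence. The same mechanism acts in 1.1. Here, though, the regressor is produced by the weights themselves, and local instability need not imply unboundedness. Indeed, for Gaussian inputs the mean update pushes large weights back.

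We answer the question completely in Section 2. Section 3 gives a counterexample to the corollary that can be checked by hand. Section 4 proves that divergence needs neither special inputs nor special initial weights.

## 2 The Main Theorem

Call 1.1 *stable* if for every $R>0$ there is a $\mu_0>0$ such that $W_k$ is bounded whenever $W_1^TW_1=I$, $\|x_k\|\le R$, and $0\le\mu_k\le\mu_0$. The corollary just mentioned would give stability with $\mu_0=2/R^2$. A *power function* is $g(t)=c\,\mathrm{sgn}(t)|t|^p$ with $c,p>0$.

**Theorem 1.** *The rule 1.1 is stable in the following cases and in no others:*

*(a) $M=1$, and $g(t)/t$ is bounded near zero;*

*(b) $M=2$, and $g$ is a power function with $p\ge1$;*

*(c) $M\ge3$, and $g$ is linear.*

*In case (b), $\|W_k\|^2\le3$ for all $k$, provided that $\|W_1\|^2\le2$ and*

$$cp\,\mu_k\|x_k\|^{p+1}\le3^{-(p+1)/2}. \tag{2.1}$$

*If $M=2$ and $g$ is not a power function, or if $M\ge3$ and $g$ is not linear, there are $R,a,b>0$ with the following property. For every positive gain sequence and every orthonormal $W_1$, some inputs of norm $R$ give*

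$$\|W_{k+1}\|\ge b\mu_1\prod_{j=2}^k(1+a\mu_j)\qquad\text{for all }k. \tag{2.2}$$

*For $g=\tanh$, any $R>0$ can be used.*

The right side of 2.2 tends to infinity whenever $\sum\mu_k=\infty$. Thus decreasing gains do not remove the instability.

We first derive an identity. Drop the index $k$, mark updated quantities by a prime, and put

$$y=W^Tx,\qquad z=g(y),\qquad A=I-\mu yz^T,\qquad \Delta=W^TW-I.$$

Then $W'=WA+\mu xz^T$. Multiplying out $W'^TW'$ gives

$$\Delta'=A^T\Delta A+\mu^2(\|x\|^2-\|y\|^2)\,zz^T. \tag{2.3}$$

We may also prescribe the output instead of the input. If $W^TW\succeq\lambda I$ with $\lambda>0$, then every $y$ with $\|y\|^2\le\lambda R^2$ is produced by an input of norm $R$. Indeed, $W(W^TW)^{-1}y$ has norm at most $R$, and since $L>M$ we can add to it a vector orthogonal to the columns of $W$.

These facts remain true if each neuron has its own nonlinearity, $z_i=g_i(y_i)$. We allow this in the following lemma.

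**Lemma 1.** *Suppose that $y^{(1)},\dots,y^{(M)}$ are linearly dependent vectors of norm less than $R$ whose images $z^{(1)},\dots,z^{(M)}$ are linearly independent.*

*(i) There are $a,b>0$ such that, for any positive gains and any $W_1$ with $\Delta_1\succeq0$, some inputs of norm $R$ give 2.2.*

*(ii) For any constant positive gain and any $W_1$ of rank $M$, some inputs of norm $R$ give $\|W_k\|\to\infty$.*

**Proof.** (i) Let $Y$ and $Z$ have columns $y^{(j)}$ and $z^{(j)}$. Every neighborhood of a singular matrix contains matrices with determinants of both signs. After a small perturbation of $Y$, we may therefore assume that $\det Y\det Z<0$. Then $YZ^T/M$ has a real eigenvalue $-a<0$. Let $v$ be a corresponding unit eigenvector. The matrices $A_j=I-\mu y^{(j)}z^{(j)T}$ satisfy

$$\frac1M\sum_jA_jv=(1+a\mu)v.$$

If $\Delta\succeq0$, each $y^{(j)}$ can be produced by an input of norm $R$, and $\Delta'\succeq0$ by 2.3. The quadratic form of $\Delta$ is convex. Averaging 2.3 over $j$ therefore shows that at least one choice gives

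$$v^T\Delta'v\ge(1+a\mu)^2\,v^T\Delta v+b^2\mu^2,$$

where $b^2=M^{-1}\sum_j(R^2-\|y^{(j)}\|^2)(v^Tz^{(j)})^2>0$. Making such a choice at every step yields 2.2.

(ii) Choose $\lambda\in(0,1]$ with $\Delta_1\succeq-(1-\lambda)I$. Take $t>0$ so small that $t^2<\lambda R^2$ and $\alpha_i=\mu tg_i(t)<1$ for all $i$. Prescribe the outputs $te_1,\dots,te_M$ cyclically, where the $e_i$ are the coordinate vectors.

Each $A$ is now diagonal with entries in $(0,1]$. Hence 2.3 preserves $\Delta\succeq-(1-\lambda)I$, and these outputs remain available. One cycle maps $\Delta$ to $D\Delta D+F$, where $D=\mathrm{diag}(1-\alpha_i)$ and $F$ is a fixed positive diagonal matrix. The iterates converge to a positive definite matrix, so (i) applies after finitely many cycles. □

**Proof of Theorem 1.** *Instability.* Let $M\ge2$. Lemma 1 applies, for some $R$, if $g$ maps a singular $M\times M$ matrix entrywise to a nonsingular one. Consider the singular blocks

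$$\begin{pmatrix}1&s\\t&st\end{pmatrix},\qquad\begin{pmatrix}1&0&1\\0&1&1\\1&1&2\end{pmatrix},$$

completed to size $M$ by an identity block.

If the image of the first is singular for all $s,t>0$, then $g(1)g(st)=g(s)g(t)$. The continuous solutions of this Cauchy equation with $g(0)=0$ are the power functions. If $M\ge3$ and the image of the second block is also singular, then $g(2)=2g(1)$, so $p=1$. This proves 2.2 in the stated cases.

For tanh, use the block with columns $(t,2t)$ and $(2t,4t)$, completed by $tI$. Its image is nonsingular for every $t>0$, because $\tanh2t/\tanh t=2/(1+\tanh^2t)$ is strictly decreasing. Taking $t$ small allows any $R$.

In the remaining cases outside (a)–(c), $g(t)/t$ is unbounded near zero. Fix $R$ and a constant gain, start from $\Delta=0$, and use only outputs $te_1$ with small $t>0$. Only the entry $\Delta_{11}$ changes, and it stays nonnegative. If $t$ is held fixed, 2.3 shows that it converges to

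$$\frac{\mu(R^2-t^2)}{2-\mu tg(t)}\cdot\frac{g(t)}t.$$

This limit can be made arbitrarily large. Successive long runs with suitable values of $t$ make the weights unbounded.

*Stability in cases (a) and (c).* Here $z=\rho y$ for a scalar $\rho\ge0$, and 2.3 can be rearranged as

$$I-\Delta'=A(I-\Delta)A+\mu\rho\,(2-\mu\rho\|x\|^2)\,yy^T. \tag{2.4}$$

Thus $\|W\|^2\le2$ is preserved when $\mu\rho\|x\|^2\le2$, which is Karhunen's bound. In both cases $\rho$ is bounded for $\|y\|\le\sqrt2R$, so the rule is stable.

*Stability in case (b).* Absorb $c$ into the gain. Let $Q(v)=\|v\|_{1+1/p}^2$, the square of the $\ell_{1+1/p}$ norm on $\mathbb R^2$. This function is continuously differentiable, and $\|v\|^2\le Q(v)\le2\|v\|^2$. We prove by induction that

$$v^T\Delta v\le Q(v)\qquad\text{for all }v. \tag{2.5}$$

This holds initially, and it implies $\|W\|^2\le3$.

Assume 2.5, and assume $y\ne0$, since otherwise $W'=W$. Put $\ell=p\|y\|^{p-1}$ and $\alpha=\mu y^Tz$. By 2.1, $\mu\ell\|x\|^2\le1/3$, and hence $0\le\alpha\le\mu\ell\|y\|^2\le1$.

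If $Q(v)=1$, then $\nabla Q(v)=2n$, where $g(n_i)=v_i$ and $|n_i|\le1$. Since $g$ is odd and multiplicative, the mean value theorem gives

$$z^Tv=g(y_1n_1)-g(-y_2n_2)=\lambda\,y^Tn$$

for some $\lambda\in[0,\ell]$. This is the step that uses $M=2$. By homogeneity, it follows for all $v$ that

$$\ell\,(z^Tv)\,y^T\nabla Q(v)\ge2(z^Tv)^2. \tag{2.6}$$

Now fix $v$, and put $\zeta=z^Tv$ and $v_s=v-s\mu\zeta y$. Then $v_1=Av$ and $z^Tv_s=(1-s\alpha)\zeta$. Applying 2.6 to $v_s$ gives, for $0\le s<1$,

$$-\frac{d}{ds}Q(v_s)\ge\frac{2\mu}{\ell}(1-s\alpha)\zeta^2.$$

Integration yields $Q(v)-Q(Av)\ge\mu\zeta^2/\ell\ge\mu^2\|x\|^2\zeta^2$. By 2.3 and 2.5,

$$v^T\Delta'v\le Q(Av)+\mu^2\|x\|^2\zeta^2\le Q(v).$$

This completes the induction. □

Slow growth of $g$ is therefore no protection. Every saturating nonlinearity is unstable with two neurons, whereas $g(t)=t^3$ is stable with two and becomes unstable with three. The use of small test matrices to force power functions is familiar from the theory of entrywise positivity preservers (Belton *et al.* 2023).

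## 3 Worked Example

Take $L=3$, $M=2$, $g=\tanh$, and $\mu_k=\eta/\|x_k\|^2$. Let the first two rows of $W$ form the identity matrix, and call the third row $w^T$. An input $x=(y^T,0)^T$ has output $y$. It leaves the first two rows unchanged and replaces $w^T$ by $w^TA$. This is exactly an LMS recursion of the kind studied by Sethares (1992).

With $\tau=\frac12\ln2$, alternate between

$$y^{(1)}=\tau(1,2)^T,\qquad y^{(2)}=\tau(2,5)^T.$$

Their images are $z^{(1)}=(1/3,3/5)^T$ and $z^{(2)}=(3/5,31/33)^T$, so $\det Y=\tau^2$ and $\det Z=-116/2475$. We have

$$I-A_1A_2=\mu_1y^{(1)}z^{(1)T}+\mu_2A_1y^{(2)}z^{(2)T},$$

and $A_1y^{(2)}$ differs from $y^{(2)}$ by a multiple of $y^{(1)}$. Therefore

$$\det(I-A_1A_2)=\mu_1\mu_2\det Y\det Z=-\frac{4\eta^2}{12375\,\tau^2}<0.$$

Hence $A_1A_2$ has an eigenvalue greater than one for every $\eta>0$.

Start with a corresponding left eigenvector $w$ of norm at most one. Then $\|W_1\|^2=1+\|w\|^2\le2$. For $\eta\le2$, all hypotheses of Corollary 1 in Karhunen (1994) hold, yet the weights grow geometrically. For $\eta=1$ the eigenvalue is about 1.0028, so $w$ doubles roughly every 490 iterations.

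## 4 Divergence for Random Inputs

Throughout this section, $g=\tanh$ and $M\ge2$, so $L\ge3$. The inputs are independent, with a common density satisfying

$$0<f(x)\le C(1+\|x\|)^{-L-2}. \tag{4.1}$$

Every nondegenerate Gaussian distribution qualifies. Put $u=x/\|x\|$. By 4.1, $u$ has a bounded density on the sphere, and $\|x\|$ and $\|x\|^{-2}$ have finite means. Define

$$\kappa=\min_{\|a\|=1}\mathbb E\big[\mathrm{sech}^2(a^Tx)\,(1-(a^Tu)^2)\big]\in(0,1).$$

**Theorem 2.** *Let $W_1$ have rank $M$, and let $\mu_k=\eta/\|x_k\|^2$. For every $\eta>0$, $\|W_k\|\to\infty$ with positive probability. If $0<\eta<\kappa/2$, this probability is one.*

For standard Gaussian inputs in high dimension, $\kappa/2$ is about 0.3.

**Proof.** With $r=(I-WW^T)u$, the update is $W'=W+\eta\,rz^T/\|x\|$. Call $W$ *collapsed* if its nonzero columns all agree up to sign. Equivalently, $W=q\sigma^T/\|\sigma\|$ for some $q\in\mathbb R^L$ and some nonzero $\sigma\in\{0,\pm1\}^M$. Collapsed matrices form a closed invariant set, on which the rule reduces to a single neuron:

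$$q'=q+\eta\beta\,(u^Tq)\,r,\qquad\beta=\frac{\tanh t}{t},\qquad t=\frac{x^Tq}{\|\sigma\|}, \tag{4.2}$$

with $\beta=1$ at $t=0$. We first show that a trajectory must either diverge or approach this set. Most of the work then goes into excluding the second possibility.

*Step 1: every matrix that is not collapsed can be driven to infinity.* Group the nonzero columns into classes of vectors equal up to sign. Let $w_1,\dots,w_n$ be representatives, so $n\ge2$.

The functions $\tanh(w_i^Tx)$ are linearly independent (Sussmann 1992). To see this, restrict them to a line on which their arguments have nonzero slopes of distinct absolute values. All odd Taylor coefficients of tanh are nonzero, so a linear relation would solve a nonsingular homogeneous Vandermonde system. The possible vectors $z$ therefore span a space of dimension $n$.

If $\operatorname{rank}W<n$, some input has $z$ outside the row space of $W$. By adding to it a vector orthogonal to the columns, we can also place $r$ outside the column space. This update raises the rank by one. Repeating if necessary, we reach a matrix whose rank equals its number $n\ge2$ of classes.

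Let $m_i$ be the class sizes. The matrix $\widetilde W$ with columns $\sqrt{m_i}\,w_i$ has full rank and satisfies $\widetilde W\widetilde W^T=WW^T$. It evolves by 1.1 with $g_i(t)=\sqrt{m_i}\tanh(t/\sqrt{m_i})$. Multiplying the $i$th row of the singular test matrix for tanh by $\sqrt{m_i}$ verifies the hypothesis of Lemma 1. On inputs of fixed norm the gain is constant, so Lemma 1(ii) applies.

*Step 2: a trajectory diverges or has only collapsed limit points.* Let $N=\|W\|$ be large, and let $a$ be a unit eigenvector of $WW^T$ with eigenvalue $N^2$. Except with probability $O(N^{-1/4})$, we have $|a^Tu|\ge N^{-1/4}$ and $\|x\|\le N^{1/4}$. In that event $\|y\|\ge N^{3/4}\|x\|$, so some $|y_i|\ge\|x\|$. Consequently,

$$\|r\|\ge(N^2-1)N^{-1/4},\qquad\frac{\|z\|}{\|x\|}\ge\frac{\tanh\|x\|}{\|x\|}\ge\tfrac12N^{-1/4}.$$

For large $N$, it follows that $\|W'\|\ge\frac12\eta(N^2-1)N^{-1/2}-N\ge2N$.

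Summing the exceptional probabilities shows that the norm keeps doubling forever with probability $1-O(N^{-1/4})$. In particular, almost every unbounded trajectory tends to infinity.

By Step 1, continuity, and $f>0$, each noncollapsed matrix has a neighborhood on which the probability of divergence is bounded below by a positive constant. This proves the first assertion. By Lévy's zero-one law, the conditional probability of divergence tends to zero along almost every bounded trajectory. Such a trajectory visits each of these neighborhoods only finitely often. Countably many of them cover the noncollapsed matrices, so all its limit points are collapsed.

*Step 3: bounded trajectories yield a stationary law without transverse growth.* From now on let $\eta<\kappa/2<1/2$. Suppose, for a contradiction, that the trajectory is bounded with positive probability.

Let $\mathcal V$ consist of the vectors $e_i$ and $e_i\pm e_j$, $i<j$. Every collapsed matrix annihilates some $v\in\mathcal V$. For each $v\in\mathcal V$ we have $z^Tv=\gamma\,y^Tv$, where $\gamma\in(0,1]$ is the divided difference of tanh at $(y_i,0)$ or at $(y_i,\mp y_j)$, respectively. At coinciding points $\gamma$ is the derivative. Thus

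$$W'v=BWv,\qquad B=I+\eta\gamma\,ru^T. \tag{4.3}$$

The determinant of $B$ is analytic in $x\ne0$, and it equals $1+\eta$ when $W^Tx=0$. So $B$ is almost surely invertible. The rule $(W,d)\mapsto(W',Bd/\|Bd\|)$, with $d$ a unit vector, therefore defines a Markov chain. By dominated convergence it has the Feller property. We start it at $d_1=W_1v/\|W_1v\|$, so that $W_kv=\|W_kv\|\,d_k$ for all $k$.

Let $\mathcal K$ be the set of matrices with norm at most a fixed integer and second singular value at most $1/2$. By Step 2, almost every bounded trajectory eventually stays in one such set. We claim that $\log\|Bd\|$ has a uniformly bounded second moment for $W\in\mathcal K$ and $\|d\|=1$. It is clearly bounded above. For the lower bound there are two cases.

- If $\|W\|^2\le2$, then $\|r\|\le1$ and $\|Bd\|\ge1-\eta$.
- Otherwise, the singular values of $I-WW^T$ lie between $3/4$ and a constant, so $r/\|r\|$ has a uniformly bounded density. It suffices to note that $\|Bd\|$ is at least the sine of the angle between $d$ and $r$.

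By uniform integrability, $h(W,d)=\mathbb E\log\|Bd\|$ is continuous for $W\in\mathcal K$.

We now use occupation measures, as in stochastic persistence theory (Schreiber *et al.* 2011). Apply the martingale law of large numbers to a countable dense family of compactly supported continuous test functions. With the Feller property, this shows that on almost every bounded trajectory each weak limit $\nu$ of $n^{-1}\sum_{k\le n}\delta_{(W_k,d_k)}$ is stationary.

Apply the same law to $\log\|B_kd_k\|-h(W_k,d_k)$ at the times when $W_k\in\mathcal K$. The sums

$$\sum_{k\le n}\log\|B_kd_k\|=\log\frac{\|W_{n+1}v\|}{\|W_1v\|}$$

are bounded above, so each such limit satisfies $\int h\,d\nu\le0$.

Fix a trajectory on which these conclusions hold for all $v\in\mathcal V$, and a subsequence along which all the corresponding measures converge. Their common $W$-marginal is carried by a compact set of collapsed matrices. We can therefore fix $v$ with $\nu(Wv=0)>0$.

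Both $\{Wv=0\}$ and its complement are invariant. On the complement, $d=Wv/\|Wv\|$ almost everywhere, so $\log\|Bd\|=\log\|W'v\|-\log\|Wv\|$. This is an integrable difference of identically distributed variables, and truncation shows that its mean is zero. Hence the integral of $h$ over $\{Wv=0\}$ is nonpositive. By ergodic decomposition, we may replace $\nu$ by an ergodic stationary law on this set with $\int h\,d\nu\le0$.

This law gives no mass to $W=0$. That state is absorbing, and there $B=I+\eta uu^T$ and $h>0$.

Next, put $\epsilon=\|q\|^2-1$ and $s=(u^Tq)^2$. Identity 2.3, applied to 4.2, gives

$$\epsilon'=(1-\eta\beta s)^2\epsilon+\eta^2\beta^2s(1-s). \tag{4.4}$$

If $\epsilon\le\eta$, then $\eta\beta s\le1$ and $\epsilon'\le(1-\eta\beta s)\eta+\eta^2\beta s=\eta$. If $\epsilon>\eta$, repeated unit inputs with $s=1$ drive $\epsilon$ to zero. The set $\{\epsilon\le\eta\}$ is thus absorbing, and by continuity it is reached with positive probability from every $q$. It therefore has full stationary measure.

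By the ergodic theorem, there now exist $\sigma$ with $\sigma^Tv=0$, a starting point in $\mathcal Q=\{q:0<\|q\|^2\le1+\eta\}$, and $d\ne0$ such that

$$\limsup_{n\to\infty}\frac1n\log\|B_n\cdots B_1d\|\le0\qquad\text{almost surely.} \tag{4.5}$$

*Step 4: no such vector exists.* We adapt the invariant subspace argument for random matrix products (Furstenberg and Kifer 1983). Keep $\sigma$ and $v$ fixed. On $\mathcal Q$ we have $\|r\|\le1$, so $\mathcal Q$ is invariant and every $B$ is invertible. Since $\sigma^Tv=0$, either $\gamma=1$ identically, or $\gamma=\mathrm{sech}^2t$ and $\|\sigma\|^2\ge2$.

For $q\in\mathcal Q$, let $S(q)$ be the linear space of vectors $d$ that satisfy 4.5 when 4.2 starts at $q$. We first show that $S(q)\ne\mathbb R^L$. With $a=q/\|q\|$, we have

$$\det B=1+\eta\gamma(1-s),\qquad\gamma\ge\mathrm{sech}^2(a^Tx),\qquad1-s\ge1-(a^Tu)^2-\eta.$$

Since $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$,

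$$\mathbb E\log\det B\ge\eta\kappa-2\eta^2>0.$$

By the martingale law of large numbers, $\det(B_n\cdots B_1)$ grows exponentially almost surely. Hadamard's inequality then shows that 4.5 cannot hold for a whole basis.

Let $m$ be the largest dimension of $S(q)$ on $\mathcal Q$, so $1\le m<L$. Call $q$ *maximal* if $\dim S(q)=m$ and $\|q\|\ne1$. The Markov property gives $B(q,x)S(q)\subseteq S(q')$ for almost every $x$. Also $\|q'\|\ne1$ for almost every $x$, because 4.4 is analytic in $x\neq0$ and not identically zero. Hence maximal points exist. For each of them and almost every $x$, the point $q'$ is maximal and

$$B(q,x)S(q)=S(q'). \tag{4.6}$$

Next we show that $S$ is continuous on the set of maximal points. Write 4.2 as

$$q'=q+\eta(I-qq^T)\psi(x),\qquad\psi(x)=\|\sigma\|\tanh\!\Big(\frac{x^Tq}{\|\sigma\|}\Big)\frac{x}{\|x\|^2}.$$

On the half-space $x^Tq>0$, the map $\psi$ preserves rays, and its length has a nonzero radial derivative. For maximal $q$, the matrix $I-qq^T$ is invertible, so $x\mapsto q'$ is a local diffeomorphism there.

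The implicit function theorem gives an open set $U$ and a smooth function $x(\tilde q,w)$, defined for $\tilde q$ near $q$ and $w\in U$, such that this input sends $\tilde q$ to $w$. It is a diffeomorphism in $w$, and so preserves null sets. Let maximal points $q_n$ tend to $q$. By 4.6, for almost every $w\in U$,

$$S(q_n)=B\big(q_n,x(q_n,w)\big)^{-1}S(w)$$

holds simultaneously for all large $n$, and also with $q$ in place of $q_n$. Fixing one such $w$ shows that $S(q_n)\to S(q)$.

Now take a nonzero input $x\perp q$. It gives $q'=q$ and $B=I+\eta uu^T$. Approximating it by inputs for which 4.6 holds, we obtain $(I+\eta uu^T)S(q)=S(q)$. Thus $(u^Td)u\in S(q)$ for every $d\in S(q)$ and every unit vector $u\perp q$. If some such $d$ is not parallel to $q$, these vectors span $q^\perp$. Hence $S(q)$ is either $\mathbb Rq$ or $q^\perp$. As $L\ge3$, these have different dimensions, so the same alternative holds at all maximal points.

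Suppose first that $S(q)=\mathbb Rq$. By 4.6, the vectors

$$Bq=q+\eta\gamma(u^Tq)r\qquad\text{and}\qquad q'=q+\eta\beta(u^Tq)r$$

are parallel for almost every $x$. Almost surely $u^Tq\ne0$ and $r$ is not parallel to $q$, so this forces $\gamma=\beta$. That is impossible, since $\mathrm{sech}^2t<(\tanh t)/t<1$ for $t\ne0$.

Suppose instead that $S(q)=q^\perp$, and take a nonzero $d\perp q$. By 4.6, for almost every $x$,

$$0=q'^TBd=\eta(u^Tq)(u^Td)\big[\beta-\gamma\epsilon+\eta\beta\gamma\|r\|^2\big].$$

When $x\perp q$, the bracket equals $1-\epsilon+\eta\ge1$. It is therefore positive on an open set, where the other factors are almost everywhere nonzero. This is again a contradiction.

Bounded trajectories thus have probability zero, and Step 2 completes the proof. □

The next result explains why simulations with small gains are unlikely to reveal this divergence.

**Theorem 3.** *Let $\mu_k=\eta_k/\|x_k\|^2$, where $\eta_k>0$ is deterministic and nonincreasing. There are $K,\theta,\bar\eta>0$, depending only on $f$ and $W_1$, such that $\eta_1\le\bar\eta$ implies*

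$$\mathbb P\Big(\max_{k\le n}\|W_k\|>K\Big)\le\sum_{k\le n}e^{-\theta/\eta_k}. \tag{4.7}$$

**Proof.** Put $J(W)=\mathbb E[\|x\|^{-2}\sum_i\log\cosh y_i]$. Its Hessian is bounded, and its sublevel sets are compact because $\log\cosh t\ge|t|-\log2$. Its gradient is $G=\mathbb E[\|x\|^{-2}xz^T]$, and the mean update is $\eta_k(I-WW^T)G$.

Since $t\tanh t\ge\log\cosh t$, we have $\operatorname{tr}(W^TG)\ge J$. In the Frobenius inner product, this gives

$$\langle G,(I-WW^T)G\rangle=\|G\|_F^2-\|W^TG\|_F^2\le M\big(\mathbb E\|x\|^{-1}\big)^2-J^2/M.$$

Choose $J_0>J(W_1)$ so that the right side is at most $-2$ when $J\ge J_0$.

On $\{J\le J_0+2\}$ the updates are uniformly $O(\eta_k)$, because $\|z\|\le\|W\|\|x\|$. For small $\bar\eta$ and some $C_1\ge1$, we therefore have $|J'-J|\le C_1\eta_k\le1$ there. Taylor's formula also gives $\mathbb E[J'-J\mid W]\le-\eta_k$ in the shell $J_0\le J\le J_0+2$.

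Put $\theta=C_1^{-2}$, and fix $j$. The inequality $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$ shows that $\exp(\theta J(W_k)/\eta_j)$, $k\ge j$, is a supermartingale until the shell is left. A trajectory that enters the shell from below at time $j$ has $J(W_j)\le J_0+1$. It then leaves through the top with conditional probability at most $e^{-\theta/\eta_j}$. Sum over $j$, and let $K$ be the largest norm on $\{J\le J_0+2\}$. □

With a small constant $\eta$, the weights thus stay bounded for $e^{\theta/(2\eta)}$ iterations with probability close to one, and nevertheless diverge almost surely. With $\eta_k=\eta/k$, the probability that they stay bounded forever tends to one as $\eta\to0$.

## 5 Concluding Remarks

Karhunen's gain bound for the linear rule is correct, and so is its extension to one nonlinear neuron. For two or more neurons with a saturating nonlinearity, no smaller bound can replace it. The one nonlinear family that survives consists of the powers $p>1$ with exactly two neurons.

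There is a simple remedy when a guarantee for all inputs is needed. One can saturate the output vector as a whole, using $z=g(\|y\|)\,y/\|y\|$. By 2.4, the bound $\mu_k\le2/\|x_k\|^2$ is then valid whenever $|g(t)|\le|t|$. This assigns one weight to each sample, as do the robust rules of Xu and Yuille (1995).

We have not decided whether the probability in Theorem 2 equals one for $\eta\ge\kappa/2$. It also remains open whether the lifetime guaranteed by 4.7 has the correct order.

## References

Allen-Zhu, Z., and Li, Y. 2017. First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate. *Proc. 58th IEEE Symp. Foundations of Computer Science.* arXiv:1607.07837.

Belton, A., Guillot, D., Khare, A., and Putinar, M. 2023. Totally positive kernels, Pólya frequency functions, and their transforms. *J. Anal. Math.* **150**, 83–158.

Furstenberg, H., and Kifer, Y. 1983. Random matrix products and measures on projective spaces. *Israel J. Math.* **46**, 12–32.

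Karhunen, J. 1994. Stability of Oja's PCA subspace rule. *Neural Comp.* **6**, 739–747.

Karhunen, J., and Joutsensalo, J. 1994. Representation and separation of signals using nonlinear PCA type learning. *Neural Networks* **7**, 113–127.

Karhunen, J., and Joutsensalo, J. 1995. Generalizations of principal component analysis, optimization problems, and neural networks. *Neural Networks* **8**, 549–562.

Oja, E. 1989. Neural networks, principal components, and subspaces. *Int. J. Neural Syst.* **1**, 61–68.

Rupp, M. 2015. Adaptive filters: Stable but divergent. *EURASIP J. Adv. Signal Process.* **2015**, Article 104.

Schreiber, S. J., Benaïm, M., and Atchadé, K. A. S. 2011. Persistence in fluctuating environments. *J. Math. Biol.* **62**, 655–683.

Sethares, W. A. 1992. Adaptive algorithms with nonlinear data and error functions. *IEEE Trans. Signal Process.* **40**, 2199–2206.

Sethares, W. A., Mareels, I. M. Y., Anderson, B. D. O., Johnson, C. R., Jr., and Bitmead, R. R. 1988. Excitation conditions for signed regressor least mean squares adaptation. *IEEE Trans. Circuits Syst.* **35**, 613–624.

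Sussmann, H. J. 1992. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* **5**, 589–593.

Xu, L., and Yuille, A. L. 1995. Robust principal component analysis by self-organizing rules based on statistical physics approach. *IEEE Trans. Neural Networks* **6**, 131–143.

Yan, W.-Y., Helmke, U., and Moore, J. B. 1994. Global analysis of Oja's flow for neural networks. *IEEE Trans. Neural Networks* **5**, 674–683.
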